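# Sublinear worst-case convergence of a regularized factorized quasi-Newton method for regular equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhou and Zhang proved global convergence of a regularized factorized quasi-Newton method for nonlinear least squares. We show that no linear rate can be added to their theorem, even for a single equation with a nonvanishing Lipschitz gradient. On such equations the Levenberg-Marquardt method reaches accuracy $\varepsilon$ in $O(\log\log(1/\varepsilon))$ iterations. For regularization exponents $1/2\le p\le1$, the scaled factorized method with zero initial correction needs $\Theta(\varepsilon^{-1/2})$ iterations in the worst case. For $p=1$ we construct one equation in two unknowns on which $0<\limsup k^2|r(x_k)|<\infty$. The unscaled method, with $p=1$ and zero initial correction, converges linearly on one equation, but can need $\Omega(\varepsilon^{-1/2})$ iterations on two equations with a Jacobian of full row rank. The results concern exact arithmetic, with the correction reset only when the update is undefined.

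**Mathematical subject classification:** 90C53, 65K05.

**Key words:** factorized quasi-Newton method, error bound, worst-case complexity, lower bound.

## 1 Introduction

This paper asks how fast a globally convergent factorized quasi-Newton method must be on the problem

$$\min f(x)=\tfrac12\|r(x)\|^2,\qquad r:R^n\to R^m. \tag{1.1}$$

We write $J$ for the Jacobian of $r$ and $g=J^Tr$ for the gradient of $f$.

The Levenberg-Marquardt method uses the matrix $J^TJ+\mu I$. Yamashita and Fukushima [10] and Fan and Yuan [2] showed that, with $\mu$ a suitable power of $\|r\|$, it converges quadratically under a local error bound. The zeros of $r$ need not be isolated. The basic example is an underdetermined system whose Jacobian has full row rank.

Factorized quasi-Newton methods, due to Yabe and Takahashi [9], add a secant correction to $J$ in order to treat nonzero residuals. Following an idea of Huschens [3], Zhang, Chen and Deng [11] scaled the correction so as to retain local quadratic convergence at nonsingular zeros. Zhou and Zhang [12] made both methods globally convergent. Their regularization parameter is proportional to $\|g\|^p$, a choice motivated in part by [2, 10], unless the quasi-Newton matrix is very large. They proved that $\liminf\|g_k\|=0$, gave no rate, and used $p=1$ in their experiments.

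One would expect a fast rate when $J$ has full row rank. The gradient method is then linearly convergent [7]. Superlinear rates without isolated solutions are also known for other quasi-Newton schemes: for regularized SR1 methods under a Łojasiewicz inequality [8], and locally for randomized quasi-Gauss-Newton methods [5]. The closest negative results that we know concern harder problems. Mascarenhas [6] gave divergent runs of the BFGS and Gauss-Newton methods. Leconte and Orban [4] obtained tight nonconvex complexity bounds for trust-region methods under a growth assumption on the model matrices.

We show that the expectation fails for the method of [12], with the matrices produced by its own update. Let $N(\varepsilon)$ be the number of iterates with $\|r(x_k)\|>\varepsilon$. Consider problems with a bounded level set and a Lipschitz Jacobian of uniformly full row rank (Assumption A below, with a fixed and sufficiently large constant). The worst cases are as follows.

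| Method | $m$ | Initial correction | Exponent | Worst-case $N(\varepsilon)$ |
|---|---|---|---|---|
| scaled | 1 | zero | $1/2\le p\le1$ | $\Theta(\varepsilon^{-1/2})$ |
| scaled | 1 | zero | $1<p\le3/2$ | $\Omega(\varepsilon^{-1/2})$ |
| either | 1 | arbitrary | $0<p\le1$ | $\Theta(\varepsilon^{-\min\{p,1/2\}})$ |
| unscaled | 1 | zero | $p=1$ | $O(\log(1/\varepsilon))$ |
| unscaled | 2 | zero | $0<p<3$ | $\Omega(\varepsilon^{-\min\{p,1/2,1-p/3\}})$ |

For the scaled method with $p=1$, slow phases can recur infinitely often in one run, so that even R-linear convergence fails.

The mechanism is a secant vector almost orthogonal to the step. It keeps the quasi-Newton matrix of order $1/\|g_k\|$, but below the size at which the safeguard of [12] acts. For one equation and $p=1$, each such update raises the predicted relative decrease by at least a multiple of $\varepsilon$ while the residual is of order $\varepsilon$. This accounts for the square root. To build the examples we prescribe the data of a run and then interpolate, as in [1, 6].

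Section 2 states the algorithm and proves the upper bounds. Section 3 constructs the examples with one equation. Section 4 applies the construction to the unscaled method.

## 2 Algorithm and upper bounds

We write the methods R-FBFGS and R-SFBFGS of [12] in a common form. A subscript $k$ denotes evaluation at $x_k$.

**Algorithm 2.1** (Zhou and Zhang [12])

**Step 1.** Choose $x_0\in R^n$, $E_0\in R^{m\times n}$, $\delta,\rho\in(0,1)$, $\beta>1/(1-\delta)$ and $\tau_1,\tau_2,M,p>0$. Put $k=0$.

**Step 2.** Stop if $g_k=0$. Put $A_k=J_k+E_k$ and $B_k=A_k^TA_k$. If $\|B_k\|_F>\max\{M,1/\|g_k\|\}$, write $k\in K_1$ and put $\mu_k=\tau_1\|B_k\|_F$. Otherwise write $k\in K_2$ and put $\mu_k=\tau_2\|g_k\|^p$. Solve

$$(B_k+\mu_kI)d_k=-g_k. \tag{2.1}$$

**Step 3.** Let $\alpha$ be the largest of $1,\rho,\rho^2,\dots$ with

$$f(x_k+\alpha d_k)\le f(x_k)+\delta\alpha g_k^Td_k. \tag{2.2}$$

If $k\in K_1$ and $\alpha=1$, replace $\alpha$ by $\beta\alpha$ for as long as

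$$f(x_k+\beta\alpha d_k)\le f(x_k+\alpha d_k)+\delta\beta\alpha g_k^Td_k. \tag{2.3}$$

Put $\alpha_k=\alpha$, $s_k=\alpha_kd_k$ and $x_{k+1}=x_k+s_k$.

**Step 4.** Let $\theta_k=1$ (*unscaled method*) or $\theta_k=\|r_{k+1}\|/\|r_k\|$ (*scaled method*), and put

$$z_k=J_{k+1}^TJ_{k+1}s_k+\theta_k(J_{k+1}-J_k)^Tr_{k+1},\qquad \bar A_k=J_{k+1}+\theta_k^2E_k .$$

If $s_k^Tz_k\le0$ or $\bar A_ks_k=0$, reset $E_{k+1}=0$. Otherwise put $E_{k+1}=A_{k+1}-J_{k+1}$, where

$$A_{k+1}=(I-\omega_k\omega_k^T)\bar A_k+\frac{\omega_kz_k^T}{\sqrt{s_k^Tz_k}},\qquad \omega_k=\frac{\bar A_ks_k}{\|\bar A_ks_k\|}. \tag{2.4}$$

Increase $k$ and return to Step 2.

**Remark 2.1.** (i) In the notation of [12], $E_k=L_k$ for the unscaled method, $E_k=\|r_k\|L_k$ for the scaled method, and $(\tau_1,\tau_2,p)=(\epsilon_1,\epsilon_2,r)$. The code in [12] resets when $s_k^Tz_k<10^{-20}$. We replace this tolerance by zero, since a fixed positive tolerance eventually switches the quasi-Newton update off.

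(ii) For $m=1$, formula (2.4) gives $B_{k+1}=z_kz_k^T/s_k^Tz_k$. This is the only symmetric matrix of rank one with $B_{k+1}s_k=z_k$. Our results for one equation therefore apply to every factorized update with the same secant equation, wherever that update is defined.

**Assumption A.** There is $\kappa\ge1$ with the following properties.

(I) $\|r(x_0)\|\le1$, and $\Omega=\{x: f(x)\le f(x_0)\}$ has diameter at most $\kappa$.

(II) $\|J(x)-J(y)\|\le\kappa\|x-y\|$ for all $x,y\in R^n$.

(III) $m\le n$, and the $m$ singular values of $J(x)$ lie in $[1/\kappa,\kappa]$ for $x\in\Omega$.

These conditions imply the hypotheses of [12, Theorem 2.6]. They also make $\|g_k\|$ and $\|r_k\|$ comparable. In this section, $c$ and $C$ denote positive constants that depend only on $\kappa$ and the scalar parameters of the algorithm. Their values may change from one occurrence to the next.

For comparison, take the Levenberg-Marquardt method with $\mu_k=\tau_2\|g_k\|^p$, the search (2.2) and $\delta<1/2$. Its direction $d=-J^T(JJ^T+\mu I)^{-1}r$ satisfies

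$$\|d\|\le\kappa\|r\|,\qquad c\|r\|^2\le-g^Td\le\|r\|^2,\qquad \|r+Jd\|\le\kappa^2\mu\|r\|.$$

Its stepsizes are thus bounded below. After at most $C$ iterations they equal one, and $\|r_{k+1}\|\le C\|r_k\|^{\min\{2,1+p\}}$. Hence it needs $O(\log\log(1/\varepsilon))$ iterations.

Now let $m=1$, and put

$$j_k=\nabla r(x_k),\qquad e_k=|r_k|,\qquad H_k=j_k^T(B_k+\mu_kI)^{-1}j_k,\qquad h_k=\alpha_kH_k .$$

Then $j_k^Ts_k=-h_kr_k$, so $h_k$ is the relative decrease predicted by linearization. Every final stepsize satisfies (2.2). Together with (2.1), this gives

$$e_{k+1}^2\le(1-2\delta h_k)e_k^2,\qquad \mu_k\|d_k\|^2\le H_ke_k^2,\qquad H_k\ge\frac{\|j_k\|^2}{\|B_k\|+\mu_k}. \tag{2.5}$$

**Lemma 2.1.** *Let Assumption A hold, $m=1$ and $0<p\le1$. Then $h_k\ge c$ for $k\in K_1$. For $k\in K_2$ we have $h_k\ge c\min\{1,H_k\}$ and $h_k\ge ce_k$. In both cases $\|s_k\|^2\le Ch_ke_k$.*

**Proof.** We omit the index. By (II),

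$$r(x+\alpha d)/r(x)=1-\alpha H+R(\alpha),\qquad |R(\alpha)|\le\kappa\alpha^2\|d\|^2/(2e).$$

Let $k\in K_2$. Then $ce\le\mu\le C$, so (2.5) gives $\|d\|^2\le CHe$ and $|R(\alpha)|\le C\alpha^2H$. Thus (2.2) holds whenever $\alpha\le c\min\{1,1/H\}$, and $h\ge c\min\{1,H\}$. Since $\|B\|\le C/e$, we also have $H\ge ce$. The bound on $s$ follows from $\alpha\le1$.

Let $k\in K_1$. Then $\|d\|\le e\|j\|/\mu\le CeH$ by (2.5). Consequently

$$f(x+\alpha d)/f(x)=1-2\alpha H+O(\alpha^2H^2)\qquad(\alpha H\le1).$$

As $\delta<1$ and $\beta-1>\delta\beta$, both (2.2) and (2.3) hold when $\alpha H\le c$. Either (2.2) fails at $\alpha_k/\rho$ or (2.3) fails at $\alpha_k$, so $h\ge c$. Finally, $\|s\|\le Ceh$, $e\le1$ and $h\le1/(2\delta)$ give the bound on $s$. □

Consider a step without reset. We omit the index $k$ and write $+$ for $k+1$. Put

$$\gamma=j_+^Ts,\qquad \bar z=\theta r_+(j_+-j),\qquad \Lambda=\|B_+\|=\|z\|^2/s^Tz.$$

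Then

$$z=\gamma j_++\bar z,\qquad s^Tz=\gamma^2+\theta r_+(\gamma+hr),\qquad \|\bar z\|\le\kappa e_+\|s\|. \tag{2.6}$$

Split $j_+=j^\parallel+j^\perp$ into parts parallel and orthogonal to $z$. Since $|s^Tj^\parallel|\le\kappa\|z\|/\Lambda$, we have

$$H_+=\frac{\|j^\perp\|^2}{\mu_+}+\frac{\|j^\parallel\|^2}{\Lambda+\mu_+},\qquad \|j^\perp\|\,\|s\|\ge|\gamma|-\frac{\kappa\|z\|}{\Lambda}. \tag{2.7}$$

Call $k$ *slow* if $k\in K_2$ and $H_k\le c_0$, and *fast* otherwise. The next lemma fixes $c_0$.

**Lemma 2.2.** *Under the hypotheses of Lemma 2.1, $c_0\in(0,1)$ can be chosen so that $B_k\ne j_kj_k^T$ for slow $k$, and so that*

$$\mu_{k+1}H_{k+1}\ge\mu_kH_k+ce_{k+1}^{1+p},\qquad \mu_kH_k\le2\kappa e_k \tag{2.8}$$

*whenever $k$ and $k+1$ are both slow.*

**Proof.** The constants in this proof do not depend on $c_0$. By (2.5), a slow index has $\|B_k\|\ge\kappa^{-2}c_0^{-1}-C$. For small $c_0$ this excludes $B_k=j_kj_k^T$. If $k$ and $k+1$ are slow, there is thus no reset between them, and we can make $\Lambda$ as large as we wish by decreasing $c_0$.

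By symmetry assume $r>0$. Lemma 2.1 gives $r_+/r\ge1-Ch\ge1/2$. Hence $\theta\in[1/2,1]$ and $\mu\le C\mu_+$. The same lemma gives

$$\|\bar z\|^2\le Che^3\le Ch^2r^2 .$$

Suppose that $\gamma\ge-hr$. Then $s^Tz\ge\gamma^2$ by (2.6). If also $|\gamma|\le hr/2$, then $s^Tz\ge\gamma^2+hr^2/8$. In either case $s^Tz\ge c(\gamma^2+h^2r^2)\ge c\|z\|^2$, which is impossible for large $\Lambda$. Therefore $|\gamma|>hr$ and $\|z\|\le C|\gamma|$. By (2.5),

$$\gamma^2/\|s\|^2\ge H^2r^2/\|d\|^2\ge\mu H. \tag{2.9}$$

Now (2.7) yields $\|j^\perp\|^2\ge(1-C/\Lambda)\mu H$. Also $\|j^\perp\|^2\le\mu_+H_+\le Cc_0$, so $\|j^\parallel\|^2\ge c$. It follows that

$$\mu_+H_+\ge\mu H+(c-Cc_0)\mu_+/\Lambda .$$

Since $\mu_+\ge ce_+^p$ and $\Lambda\le C/e_+$, this proves the first inequality for small $c_0$.

For the second, $s^Tz=\|z\|^2/\Lambda\le\gamma^2/2$. Thus $\gamma^2/2\le-s^T\bar z\le\kappa e\|s\|^2$, and (2.9) applies. □

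**Theorem 2.3.** *Let Assumption A hold, $m=1$ and $0<p\le1$. For either method and every $E_0$,*

$$N(\varepsilon)\le C\varepsilon^{-\min\{p,1/2\}}\qquad(0<\varepsilon\le1).$$

*In particular, $|r_k|\le Ck^{-2}$ when $1/2\le p\le1$.*

**Proof.** Fix $a\in(0,1/2]$ and consider the consecutive indices with $a<e_k\le2a$. By (2.5), the sum of $h_k$ over those $k$ with $a<e_{k+1}\le e_k\le2a$ is at most $C$. Fast indices have $h_k\ge c$, so there are at most $C$ of them. The slow indices therefore form at most $C$ intervals.

Let $k_0,\dots,k_0+l$ lie in one such interval, with $l\ge1$. The first inequality in (2.8) gives $\mu_{k_0+i}H_{k_0+i}\ge cia^{1+p}$. Hence $h_{k_0+i}\ge cia$, and summation gives $al(l-1)\le C$. The second inequality in (2.8), at $k_0+l-1$, gives $(l-1)a^p\le C$.

There are thus at most $Ca^{-\min\{p,1/2\}}$ indices with $a<e_k\le2a$. Summing over $a=2^{-i}>\varepsilon/2$ proves the bound. The last assertion follows by taking $\varepsilon=e_k/2$. □

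The unscaled method has a much better bound when $p=1$ and $E_0=0$.

**Proposition 2.4.** *Let Assumption A hold, $m=1$, $p=1$ and $E_0=0$. Then the unscaled method satisfies $e_{k+1}\le(1-c)e_k$ for all $k$.*

**Proof.** It suffices to prove $H_k\ge c$ at slow indices. The index $0$ is fast, and $\mu_kH_k/e_k$ increases along each interval of slow indices. Since $\mu_k$ is comparable to $e_k$ there, we need only treat a fast $k$ followed by a slow $k+1$.

In that case there is no reset, and $h\ge c_1$ for a constant $c_1\in(0,1]$. Moreover $\|s\|^2\le Ce$ and $\|\bar z\|^2\le Cee_+$. Assume $r>0$.

If $\gamma^2\ge c_1^2ee_+/4$, then $\|z\|\le C|\gamma|$. By (2.7), either $\Lambda\le C$ or $\|j^\perp\|^2\ge\gamma^2/(4\|s\|^2)\ge ce_+$. Both alternatives give $H_+\ge c$.

Otherwise $|\gamma|\le hr/2$, and (2.6) with $\theta=1$ gives $|s^Tz-\gamma^2|\ge c_1ee_+/2>\gamma^2$. Since $s^Tz>0$, we obtain $s^Tz\ge\gamma^2+c_1ee_+/2\ge c\|z\|^2$. So $\Lambda\le C$ and again $H_+\ge c$. □

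**Remark 2.2.** Suppose the threshold $\max\{M,1/\|g_k\|\}$ is replaced by $M$. Then $H_k\ge c$ on $K_2$, and Lemma 2.1 gives linear convergence of both methods for $m=1$ and $p\le1$. In this range the slow runs below are therefore caused by the growing threshold.

## 3 Lower bounds for one equation

From now on $\delta=0.1$, $\tau_2=1$ and $M=10^4$, as in the experiments of [12]. Every step that we construct lies in $K_2$, has $\alpha_k=1$ and causes no reset. The values of $\rho,\beta,\tau_1$ are thus irrelevant. Unless stated otherwise, constants depend only on $p$.

We work in $R^2$. We write $x_k=(v_k,u_k)^T$ and $t_k=v_{k+1}-v_k$, and we prescribe values $r_k$ and gradients $j_k=(b_k,1)^T$. The first lemma turns such data into a residual.

**Lemma 3.1.** *Let a finite or infinite sequence of data satisfy $x_0=0$, $|r_k|\le1$, $|b_k|\le2$, $t_k>0$ and*

$$\sum_kt_k\le C_0,\qquad |b_{k+1}-b_k|\le C_0t_k,\qquad |r_{k+1}-r_k-j_k^Ts_k|\le C_0t_k^2. \tag{3.1}$$

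*Then there is $\varphi:R^2\to R$ with $\varphi(x_k)=r_k$ and $\nabla\varphi(x_k)=j_k$ that satisfies Assumption A with $\kappa$ depending only on $C_0$. The bounds in that assumption hold on the whole set $\{|\varphi|\le1\}$, and on this set $|\partial_u\varphi|\ge1$ wherever $|v|\le5$. For finite data, $\varphi$ is $C^\infty$. For infinite data with $r_k\to0$, the points $x_k$ converge.*

**Proof.** Put $\ell_k(v)=r_k-u_k+b_k(v-v_k)$. Fix a smooth $\zeta:[0,1]\to[0,1]$ equal to $0$ near $0$ and to $1$ near $1$. On $[v_k,v_{k+1}]$ define

$$\psi(v)=\ell_k(v)+\zeta\big((v-v_k)/t_k\big)\big(\ell_{k+1}(v)-\ell_k(v)\big).$$

By (3.1), $|\ell_{k+1}-\ell_k|\le2C_0t_k^2$ and $|\ell_{k+1}'-\ell_k'|\le C_0t_k$ on this interval. So $\psi''$ is bounded in terms of $C_0$, and $\psi$ extends with a Lipschitz derivative to $[0,\sup v_k]$. At each end, blend the tangent line with the zero function in the same way, over an interval of length one.

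There is now $R\ge5$, depending only on $C_0$, such that $\psi$ vanishes outside $[-R,R]$ and $|\psi|\le R-1$. Since $u_k=r_k-\psi(v_k)$, we have $\|x_k\|\le2R$, and the assertion on convergence follows.

Let $\Theta$ be a smooth nondecreasing function with $\Theta(a)=0$ for $a\le0$ and $\Theta(a)=a^2$ for $a\ge1$. Put

$$\varphi(x)=u+\psi(v)+\Theta(\|x\|-10R).$$

This function interpolates the data and has a Lipschitz gradient. On $\{|\varphi|\le1\}$ we have $|u+\Theta|\le R$. So this set is bounded, and so is $\nabla\varphi$ on it.

It remains to bound the gradient below on this set. If $\|x\|\le10R$ or $u\ge0$, then $\partial_u\varphi\ge1$. If $\|x\|>10R$ and $u\le-\|x\|/2$, then $\Theta\ge4R$, so $\Theta'\ge8$ and $\partial_u\varphi\le-3$. In the remaining case $|v|>\|x\|/2>R$. Then $\psi'(v)=0$, and the component of $\nabla\varphi$ orthogonal to $x$ has length $|v|/\|x\|>1/2$. □

An accepted unit step in $K_2$ evaluates the residual only at the next iterate. Hence the algorithm, applied to $\varphi$, reproduces the runs prescribed below.

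For $\varepsilon>0$ put $\lambda=1/(25\varepsilon)$. We say that an iteration is in an *$\varepsilon$-state* if, for some $\eta$,

$$A=\sqrt\lambda\,(b+\eta,\ 1),\qquad 0<|r|\le2\varepsilon,\qquad |b-1|\le\tfrac12,\qquad r\eta>0 .$$

We then put $Q=\eta^2/|r|^p$ and $T=t\eta/r$, where $t$ is the first component of $d$.

**Lemma 3.2.** *There are constants $Q_*\in(0,1]$ and $\varepsilon_*>0$ with the following property. In an $\varepsilon$-state with $\varepsilon\le\varepsilon_*$ and $\varepsilon^2\le Q\le Q_*$, we have $\|B\|\|g\|\le4/5$, $t>0$ and*

$$cQ\le T\le CQ,\qquad T+c\varepsilon\le H\le\min\{C(Q+\varepsilon),1/20\}. \tag{3.2}$$

*Put $r_+=(1-H)r$. For either method, $b_+$ can be chosen so that the unit step is accepted, no reset occurs, and $A_+=\sqrt\lambda(b_++\eta_+,1)$ with $\eta_+/\eta\ge1$. Moreover,*

$$\max\{Q,c\varepsilon\}\le Q_+\le Q+C(\varepsilon+\varepsilon^2/Q+Q^2), \tag{3.3}$$

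$$|b_+-b|\le2|\eta_+|H,\qquad |b_+-b|\le2Q_+|r|^{p-1}t. \tag{3.4}$$

**Proof.** We have $|\eta|\le(2\varepsilon)^{p/2}$, which is small. Put $a=b+\eta$ and $D=1+a^2\le5$. Then $\|B\|=\lambda D\le1/(5\varepsilon)$ and $\|g\|\le4\varepsilon$, so the iteration lies in $K_2$. Solving (2.1) in the eigenvectors of $B$ gives

$$d=\frac{r\eta}{\mu D}\begin{pmatrix}1\\-a\end{pmatrix}-\frac{r(D-\eta a)}{D(\lambda D+\mu)}\begin{pmatrix}a\\1\end{pmatrix}. \tag{3.5}$$

Therefore $H=P+X$ and $T=P-\vartheta X$, where

$$P=\frac{\eta^2}{\mu D},\qquad X=\frac{(D-\eta a)^2}{D(\lambda D+\mu)},\qquad \vartheta=\frac{\eta a}{D-\eta a}.$$

Here $cQ\le P\le Q$. For small $\varepsilon$ we also have $1/2\le\lambda X\le2$ and $|\vartheta|\le|\eta|\le1/2$. Since $\varepsilon\le\sqrt Q$,

$$|\vartheta|X\le50\varepsilon|\eta|\le50Q|r|^{p/2}\le P/2,\qquad \frac1{4\lambda}\le H-T\le\frac3\lambda .$$

This proves $t>0$ and, for small $Q_*$ and $\varepsilon_*$, also (3.2). The unit step is accepted because $(1-H)^2\le1-2\delta H$.

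Put $q=1-H$, so that $\theta\in\{1,q\}$. The equation

$$\theta q\,(y-H)=(1-1/\lambda)y^2$$

has a root $y\in(H,H+2H^2)$. Indeed, the left side is smaller at $y=H$ and, since $H\le1/20$, larger at $y=H+2H^2$. Define

$$b_+=b-(y-H)r/t,\qquad \eta_+=(1-1/\lambda)yr/t .$$

Then $\gamma=j_+^Td=-yr$ and $\theta r_+(b_+-b)=\gamma\eta_+$. Hence

$$z=\gamma(b_++\eta_+,1)^T,\qquad s^Tz=\gamma(\gamma+\eta_+t)=\gamma^2/\lambda>0. \tag{3.6}$$

By (3.5), $As$ has the sign of $-r$. So has $\bar As=-(y-\theta^2H)r+\theta^2As$. Thus $\omega=\operatorname{sgn}\gamma$, and (2.4) gives the stated $A_+$.

Next, $\eta_+/\eta=(1-1/\lambda)y/T$. Since $y/T\ge H/T\ge1+5/\lambda$, this ratio is at least one. The estimates above also give

$$c(1+\varepsilon/Q)\le\eta_+/\eta\le(1+2H)(1+C\varepsilon/Q).$$

As $Q_+=Q(\eta_+/\eta)^2q^{-p}$, we obtain (3.3). Finally,

$$|b_+-b|=\frac{|\eta_+|y}{\theta q}=\frac{\eta_+^2\,t}{(1-1/\lambda)\theta q|r|},$$

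which proves (3.4). □

We call this step a *stalling step*. It satisfies $r_+-r-j^Ts=0$.

**Lemma 3.3.** *Fix $C_1\ge1$ and $0<\nu\le\min\{p,1/2\}$. Consider an $\varepsilon$-state with*

$$|r|=2\varepsilon,\qquad |b-1|\le\tfrac14,\qquad \varepsilon^{1+\nu}/C_1\le Q\le C_1\varepsilon^{1-\nu}.$$

*For small $\varepsilon$, one can take $\lfloor c\varepsilon^{-\nu}\rfloor$ consecutive stalling steps from this state. Along them $|r_k|>\varepsilon$, $|b_{k+1}-b_k|\le Ct_k$ and*

$$\sum t_k\le\min\{2\varepsilon/|\eta|,\ C\varepsilon^{(3-p-3\nu)/2}\}, \tag{3.7}$$

*where $\eta$ is the initial value. The constants depend only on $p,\nu,C_1$.*

**Proof.** By (3.3), after the first step $c\varepsilon\le Q\le C_2\varepsilon^{1-\nu}$ for a constant $C_2$. While $Q\le2C_2\varepsilon^{1-\nu}$, each further step increases $Q$ by at most $C\varepsilon$, because $2-2\nu\ge1$.

Choose $c_2>0$ small. By induction, during $\lfloor c_2\varepsilon^{-\nu}\rfloor$ steps we have

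$$Q_k\le2C_2\varepsilon^{1-\nu},\qquad \sum H_k\le Cc_2\varepsilon^{1-2\nu}\le\tfrac14,\qquad \sum|b_{k+1}-b_k|\le\tfrac12(2\varepsilon)^{p/2}\le\tfrac14 .$$

Thus Lemma 3.2 remains applicable, and $|r_k|\ge3\varepsilon/2$. By (3.4), $|b_{k+1}-b_k|\le C\varepsilon^{p-\nu}t_k\le Ct_k$.

Finally, $t_k=T_k|r_k|/|\eta_k|$. This is at most $(|r_k|-|r_{k+1}|)/|\eta|$ and at most $C\sqrt{Q_k}\,\varepsilon^{1-p/2}$. Summation gives (3.7). □

Scaling allows the method to enter such a state in a single step, which we call a *jump*.

**Lemma 3.4.** *Consider an iteration of the scaled method in $K_2$, with $r\ne0$, $t>0$ and $H\le1$. For sufficiently small $\varepsilon$, put $\theta=2\varepsilon/|r|$, let $y$ be the positive root of*

$$(1-1/\lambda)y^2=\theta^2(H+y),$$

*and prescribe $r_+=-\theta r$ and $b_+=b+(H+y)r/t$. Then the unit step is accepted, no reset occurs, and $A_+=\sqrt\lambda(b_++\eta_+,1)$, where*

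$$r_+\eta_+>0,\qquad \eta_+^2=4\varepsilon^2(1-1/\lambda)(H+y)/t^2. \tag{3.8}$$

*Moreover $y\to0$ as $\varepsilon\to0$.*

**Proof.** The defining equation gives $y\to0$ and $y\ge\theta\sqrt H$. The step is accepted because $\theta^2\le1-2\delta H$. Put $\eta_+=-(1-1/\lambda)yr/t$. Then $\gamma=yr$ and $\theta r_+(b_+-b)=\gamma\eta_+$, so (3.6) and (3.8) hold. For small $\theta$, the number $\bar As=yr+\theta^2Es$ has the sign of $\gamma$. Now apply (2.4). □

**Theorem 3.5.** *Let $1/2\le p\le3/2$. There are $\kappa,c>0$ such that, for every sufficiently small $\varepsilon$, some $C^\infty$ residual $r:R^2\to R$ satisfies Assumption A with this $\kappa$, and the scaled method with $E_0=0$ has*

$$N(\varepsilon)\ge c\varepsilon^{-1/2}.$$

*For $1/2\le p\le1$ this matches Theorem 2.3.*

**Proof.** Take $x_0=0$, $r_0=1/\sqrt2$ and $b_0=-1$. Then $0\in K_2$, $\mu_0=1$, $H_0=2/3$ and $t_0=r_0/3$. Make a jump. It gives $b_1=1+3y$ and $\eta_1^2=(48+o(1))\varepsilon^2$ as $\varepsilon\to0$.

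So $Q_1$ is of exact order $\varepsilon^{2-p}$, and Lemma 3.3 applies with $\nu=1/2$. The first bound in (3.7) gives $\sum t_k\le C$. Since $t_0$ is a fixed number, all the data satisfy (3.1) with $C_0$ independent of $\varepsilon$. Lemma 3.1 provides the residual. □

For the exponent used in [12], the construction can be repeated indefinitely within one run.

**Theorem 3.6.** *Let $p=1$. There is a residual $r:R^2\to R$ satisfying Assumption A on which the scaled method with $E_0=0$ accepts every unit step, never enters $K_1$ and never resets. The iterates converge to a zero $x^*$ with $\nabla r(x^*)\ne0$, and*

$$0<\limsup_{k\to\infty}k^2|r(x_k)|<\infty .$$

**Proof.** We build phases $i=1,2,\dots$ with parameters $\varepsilon_{i+1}\le\varepsilon_i/4$, where $\varepsilon_1$ is small. Phase $i$ starts just after a jump, in an $\varepsilon_i$-state with

$$|r|=2\varepsilon_i,\qquad |b-1|\le\tfrac14,\qquad \varepsilon_i\le Q\le\sqrt{\varepsilon_i}. \tag{3.9}$$

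The first jump is the one in Theorem 3.5. It gives $Q=(24+o(1))\varepsilon_1$, as required.

*The phase.* By (3.3), there is a constant $\bar Q\in(0,Q_*)$ such that $\varepsilon_i\le Q<\bar Q$ implies $Q_+\le Q_*$. Take stalling steps until $Q\ge\bar Q$. This happens after finitely many steps, because $|\eta|$ does not decrease and $|r_+|\le(1-c\varepsilon_i)|r|$. Throughout the phase, (3.4) gives $|b_+-b|\le2t$ and

$$\sum|b_+-b|\le2\sum|r|^{1/2}H\le4\sum\big(|r|^{1/2}-|r_+|^{1/2}\big)\le C\sqrt{\varepsilon_i}.$$

*The next jump.* At the end of the phase, $\bar Q\le Q\le Q_*$. By (3.2) and $t^2=T^2|r|/Q$,

$$c\le H\le1/20,\qquad c|r|\le t^2\le C|r|.$$

In particular $t^2\le H$. Make a jump with parameter $\varepsilon_{i+1}\le\varepsilon_i/4$. Choose this parameter so small that $\theta\le1$, $y\le H$ and, by (3.8), $\varepsilon_{i+1}\le Q_+\le\sqrt{\varepsilon_{i+1}}$. This jump satisfies

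$$|b_+-b|\le2H|r|/t\le Ct\le C\sqrt{\varepsilon_i},\qquad |r_+-r-j^Ts|\le2|r|\le Ct^2 .$$

The constants do not depend on $i$. The total change of $b$ after the first jump is at most $C\sum_i\sqrt{\varepsilon_i}\le2C\sqrt{\varepsilon_1}$. Hence $|b-1|\le1/4$ throughout, and (3.9) holds for the next phase.

*The residual.* As in (3.7), the sum of the $t_k$ over phase $i$ is at most $2\varepsilon_i/|\eta|$, with $\eta$ taken at the start of the phase. By (3.8), this is at most $C$ times the value of $t$ in the preceding jump. For $i\ge2$ that value is at most $C\sqrt{\varepsilon_{i-1}}$. Thus $\sum_kt_k<\infty$, and (3.1) holds. Lemma 3.1 gives the residual and the convergence of $x_k$ to a zero with nonzero gradient.

*The rate.* Apply Lemma 3.3 to (3.9) with $C_1=1$ and $\nu=1/2$. It shows that phase $i$ contains an index $k\ge c\varepsilon_i^{-1/2}$ with $|r_k|>\varepsilon_i$. So the upper limit is positive. It is finite by Theorem 2.3. □

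## 4 Application to the unscaled method

By Proposition 2.4, the unscaled method with $p=1$ and $E_0=0$ cannot stall on one equation. A second equation removes this protection, because it can steer the first step.

**Theorem 4.1.** *Let $0<p<3$ and $\nu=\min\{p,1/2,1-p/3\}$. There are $\kappa,c>0$ such that, for every sufficiently small $\varepsilon$, some $C^\infty$ residual $r:R^3\to R^2$ satisfies Assumption A with this $\kappa$, and the unscaled method with $E_0=0$ has $N(\varepsilon)\ge c\varepsilon^{-\nu}$.*

**Proof.** The residual will have the form

$$r(v,u,w)=\big(\varphi(v,u),\ w+\chi(v+w)\big)^T .$$

*The first step.* Put $x_0=0$, $t_0=1/20$ and

$$\eta=\sqrt{\varepsilon(2\varepsilon)^p},\qquad \gamma=-\frac{\eta t_0}{1-1/\lambda},\qquad b_0=1-\frac{\eta\gamma}{2\varepsilon}=1+O(\varepsilon^p),$$

$$G=\begin{pmatrix}b_0&1\\-1&0\end{pmatrix},\qquad \tilde s=\begin{pmatrix}t_0\\ \gamma-t_0\end{pmatrix}.$$

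For small $\varepsilon$ we have $\|G\|,\|G^{-1}\|\le2$ and $1/20\le\|\tilde s\|\le1/10$. By the intermediate value theorem, some $\mu\in(0,1)$ satisfies $\mu=\|(G^TG+\mu I)\tilde s\|^p$. Prescribe

$$J_0=(G\ \ 0),\qquad r_0=-G^{-T}(G^TG+\mu I)\tilde s .$$

Then $1/160\le\|r_0\|\le1$, $0\in K_2$, $\mu_0=\mu$ and $d_0=(\tilde s^T,0)^T$. At $x_1=d_0$ prescribe

$$r_1=\begin{pmatrix}2\varepsilon\\0\end{pmatrix},\qquad J_1=\begin{pmatrix}1&1&0\\0&0&1\end{pmatrix}.$$

Since $-g_0^Td_0\le\|r_0\|^2$, the unit step is accepted for small $\varepsilon$. We have $J_1s_0=(\gamma,0)^T$, $z_0=\gamma(1+\eta,1,0)^T$ and $s_0^Tz_0=\gamma^2/\lambda$. Hence (2.4) gives

$$A_1=\begin{pmatrix}\sqrt\lambda(1+\eta)&\sqrt\lambda&0\\0&0&1\end{pmatrix}.$$

*The later steps.* By the blending used in Lemma 3.1, choose a smooth $\chi$ supported in $[-1,t_0]$, with $\chi(0)$ equal to the second component of $r_0$ and $\chi'(0)=-1$. It satisfies $|\chi|\le2$, and its first two derivatives are bounded independently of $\varepsilon$.

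Where $w=0$ and $v\ge t_0$, the second residual vanishes and has gradient $(0,0,1)^T$. The block structure of $A_1$ is therefore preserved, $w$ stays zero, and the first block evolves as for one equation. The extra block adds at most one to $\|B_k\|_F$. Thus the bound $4/5$ in Lemma 3.2 keeps the iterations in $K_2$.

The first block starts in an $\varepsilon$-state with $b=1$ and $Q=\varepsilon$. Lemma 3.3 gives $\lfloor c\varepsilon^{-\nu}\rfloor$ stalling steps with residual above $\varepsilon$. Since $3-p-3\nu\ge0$, (3.7) gives $\sum t_k\le C$. Apply Lemma 3.1 to all the data of the first component to obtain $\varphi$.

*Assumption A.* Condition (II) is clear. On $\Omega$ we have $|\varphi|\le1$ and $|w|\le3$, which gives (I). The rows of $J$ are

$$(\partial_v\varphi,\ \partial_u\varphi,\ 0),\qquad(\chi',\ 0,\ 1+\chi'),$$

and they are uniformly bounded on $\Omega$. If $\chi'=0$, they are orthogonal and their norms are bounded below. If $\chi'\ne0$, then $|v|\le4$ and so $|\partial_u\varphi|\ge1$. One of the $2\times2$ minors then has modulus at least $1/2$. This proves (III). □

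The same state shows that Theorem 2.3 is sharp throughout its range.

**Corollary 4.2.** *Let $m=1$ and $0<p\le1$, and allow arbitrary $E_0$. For either method and sufficiently large $\kappa$, the worst-case value of $N(\varepsilon)$ under Assumption A is $\Theta(\varepsilon^{-\min\{p,1/2\}})$ as $\varepsilon\to0$.*

**Proof.** Choose $E_0$ so that $x_0=0\in R^2$ is in an $\varepsilon$-state with $r=2\varepsilon$, $b=1$ and $Q=\varepsilon$. Apply Lemma 3.3 with $\nu=\min\{p,1/2\}$. The second bound in (3.7) is at most $C$, so Lemma 3.1 gives the lower bound. Theorem 2.3 gives the upper bound. □

## Conclusions

The global convergence theorem of [12] cannot be supplemented by a linear rate, even for a regular equation with zero residual. For one such equation and $p=1$, the exact worst-case rate of the scaled method is $k^{-2}$. From a zero initial correction the unscaled method converges linearly on the same class, so the scaling that improves local behavior in [11] worsens the worst case here. With two equations the unscaled method also has a polynomial lower bound.

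The examples have nonisolated solutions and are finely tuned, so they do not describe typical performance. The exact exponents for $m\ge2$ and for $p>1$ remain open.
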